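# Midpoints Determine the Quadratic Boundary of Bayes-Aligned Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

For exponential-family observations, Bayes-aligned attention scores each class by a negative Bregman divergence. Rubacher (2026) proved that one shared quadratic query–key metric reproduces this score on an open convex region exactly when the dual potential is quadratic there. We give an elementary proof of the full equivalence. Cancelling the biases leaves a law of cosines. At a midpoint, this law bounds the divergence below by the quadratic metric, and on a round trip it turns the bound into an equality. The argument takes no derivative and evaluates no integral. It uses only that the divergence is nonnegative and zero on the diagonal, so it also covers dissimilarities that are not assumed to be Bregman, or even continuous.

## 1. Introduction

A softmax attention head can act as a Bayesian estimator. For in-context estimation over a Gaussian channel, the optimal query–key matrix is the noise precision (Kunde et al., 2025). In a general exponential family, a Bregman divergence takes the place of the squared Mahalanobis distance (Banerjee et al., 2005), and one matrix may no longer describe the score.

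Rubacher (2026, Corollary 1) settled when it does: a shared quadratic metric is Bayes-correct on an open convex region if and only if the dual potential $A^*$ is quadratic on that region. That paper's abstract singles out this boundary as its attention-specific contribution, and it is the theorem we reprove. The original argument first shows that $\nabla A^*$ is affine, then integrates along segments to find $A^*$, and finally substitutes to find the divergence. Can the divergence be identified directly?

It can, by halving a segment. A squared distance splits into a quarter from each half of the segment and a cross term that supplies the remaining half. A bilinear score fixes that cross term exactly. A nonnegative divergence with such a score is therefore at least $1/2$ of the quadratic metric. Applying this bound to the two halves improves the fraction to $3/4$, then to $7/8$, and so on up to $1$.

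**Contributions.**

- **A Midpoint Proof of the Boundary.** Two substitutions in one identity determine the divergence (Proposition 1). The full boundary theorem follows, with no prior assumption that the query–key matrix is symmetric or definite and no regularity assumed of the biases (Theorem 1).

- **The Boundary Beyond Bregman Scores.** The same argument applies to every nonnegative dissimilarity that vanishes on the diagonal (Corollary 1).

## 2. Setup

### 2.1. Exponential Families and Single-Head Attention

Let $\mathcal X$ be a finite set of classes with a positive prior $P_X$. Observations follow a regular minimal exponential family,

$$p(y|x)=h(y)\exp\big(\eta_x^\top T(y)-A(\eta_x)\big).$$

The factor $h(y)$ cancels in Bayes' rule, leaving

$$P(x|y)=\operatorname{softmax}_x\big(T(y)^\top\eta_x+\log P_X(x)-A(\eta_x)\big). \tag{1}$$

These are the weights of a head with query $T(y)$, keys $\eta_x$ and biases $\log P_X(x)-A(\eta_x)$. With values $g(x)$, its output is $\mathbb E[g(X)|y]$. This is the representation result of Rubacher (2026, Theorem 1), recalled here with its original argument.

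### 2.2. Scores in Mean Coordinates

Let $\mathcal M\subset\mathbb R^k$ be the set of mean parameters $\mu=\nabla A(\eta)$. The dual potential is $A^*(t)=\sup_\eta\{\eta^\top t-A(\eta)\}$, and its Bregman divergence is

$$D_{A^*}(t,\mu)=A^*(t)-A^*(\mu)-\nabla A^*(\mu)^\top(t-\mu). \tag{2}$$

For $t,\mu\in\mathcal M$ with $\mu=\nabla A(\eta)$, the standard Legendre relations $\nabla A^*(\mu)=\eta$ and $A^*(\mu)=\eta^\top\mu-A(\eta)$ turn (2) into

$$D_{A^*}(t,\mu)=A^*(t)-\big(\eta^\top t-A(\eta)\big).$$

So $-D_{A^*}$ is the likelihood score in (1), up to a query-only term. The definition of $A^*$ as a supremum, together with (2), gives the two properties we need:

$$D_{A^*}(t,\mu)\ge 0,\qquad D_{A^*}(\mu,\mu)=0. \tag{3}$$

Given any matrix $W\in\mathbb R^{k\times k}$, write

$$Q(t,\mu):=\tfrac12(t-\mu)^\top W(t-\mu).$$

Note that $Q(t,\mu)=Q(\mu,t)$, whether or not $W$ is symmetric.

## 3. Geometry: From Bilinear Scores to Squared Distances

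### 3.1. The Midpoint Argument

**Proposition 1** (A bilinear score determines the divergence). *Let $K\subset\mathbb R^k$ be convex, and let $D:K\times K\to[0,\infty)$ vanish on the diagonal. Suppose that, for some $W\in\mathbb R^{k\times k}$ and functions $b,c:K\to\mathbb R$,*

$$-D(t,\mu)=t^\top W\mu+b(\mu)+c(t)\qquad\forall t,\mu\in K. \tag{4}$$

*Then $D=Q$ on $K\times K$.*

*Proof.* Both $b$ and $c$ cancel from $D(t,\mu)-D(t,p)-D(p,\mu)+D(p,p)$. Since $D(p,p)=0$, this leaves

$$D(t,\mu)=D(t,p)+D(p,\mu)+(t-p)^\top W(p-\mu)\qquad\forall t,p,\mu\in K. \tag{5}$$

Let $\lambda$ be the largest number in $[0,1]$ with $D\ge\lambda Q$ on $K\times K$. It exists because such numbers form a closed set containing $0$. Taking $p=(t+\mu)/2$ in (5) gives

$$D(t,\mu)\ge\Big(\frac\lambda4+\frac\lambda4+\frac12\Big)Q(t,\mu)\qquad\forall t,\mu\in K.$$

By maximality, $(1+\lambda)/2\le\lambda$. Hence $\lambda=1$ and $D\ge Q$.

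Taking $\mu=t$ in (5) gives $D(t,p)+D(p,t)=2Q(t,p)$. Each summand is at least $Q(t,p)$, so each equals $Q(t,p)$. $\square$

### 3.2. When Is One Metric Exact? The Quadratic Boundary

**Theorem 1** (Quadratic boundary; Rubacher, 2026, Corollary 1). *Let $K\subset\mathcal M$ be nonempty, open and convex, with $A^*\in C^2(K)$. For any $W\in\mathbb R^{k\times k}$, the following are equivalent.*

1. *There are functions $b,c:K\to\mathbb R$ such that*
$$-D_{A^*}(t,\mu)=t^\top W\mu+b(\mu)+c(t)\qquad\forall t,\mu\in K.$$

2. *The matrix $W$ is symmetric, and there are $a\in\mathbb R^k$ and $c_0\in\mathbb R$ such that*
$$A^*(u)=\tfrac12u^\top Wu+a^\top u+c_0\qquad\forall u\in K.$$

*These conditions imply $D_{A^*}=Q$ on $K\times K$, and they hold if and only if $\nabla^2A^*\equiv W$ on $K$. In particular, if $\nabla^2A^*$ is not constant on $K$, no matrix satisfies condition 1.*

*Proof.* **1 ⇒ 2.** By (3) and Proposition 1, $D_{A^*}=Q$. For a fixed $p\in K$, definition (2) now reads

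$$A^*(u)=A^*(p)+\nabla A^*(p)^\top(u-p)+Q(u,p),$$

which is $\frac12u^\top Wu$ plus an affine function. Since $D_{A^*}=Q$ is symmetric, exchanging $t$ and $\mu$ in (5) gives $(t-p)^\top W(\mu-p)=(\mu-p)^\top W(t-p)$. As $K$ is open, $W=W^\top$.

**2 ⇒ 1.** Here $\nabla A^*(\mu)=W\mu+a$, so (2) becomes

$$-D_{A^*}(t,\mu)=t^\top W\mu+\underbrace{A^*(\mu)-\mu^\top\nabla A^*(\mu)}_{b(\mu)}+\underbrace{a^\top t-A^*(t)}_{c(t)}. \tag{6}$$

**Hessian form.** Condition 2 gives $\nabla^2A^*\equiv W$. Conversely, if $\nabla^2A^*\equiv W$, then $\nabla A^*(u)-Wu$ has zero derivative on the convex set $K$. It is therefore a constant $a$, and (6) gives condition 1. $\square$

**Symmetry and the Metric Formulation.** The original statement leaves the symmetry in condition 2 implicit. It costs no generality, because replacing $W$ by $S=(W+W^\top)/2$ does not change $u^\top Wu$. The original also phrases condition 1 as agreement with the metric score $-Q$ up to query-only and key-only terms. Since

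$$-Q(t,\mu)=t^\top S\mu-\tfrac12\mu^\top S\mu-\tfrac12t^\top St,$$

that formulation is condition 1 for $S$. Theorem 1 thus covers every clause of the original statement.

### 3.3. What Does the Argument Remove?

**The Gradient Route.** The original proof expands the Bregman divergence, subtracts its values at two keys, and compares coefficients on an open set to show that $\nabla A^*$ is affine. A separate result (Rubacher, 2026, Proposition 2) recovers $A^*$ by the fundamental theorem of calculus and substitutes it back into (2). Proposition 1 replaces all of these stages. It finds the divergence first, and the potential is then read off from its definition.

**The Hessian Route.** Standard information geometry offers a second proof, which we regard as known. The metric of a divergence is minus its mixed second derivative (Eguchi, 1992). Applying $\partial_t\partial_\mu$ to condition 1 gives $\nabla^2A^*\equiv W$, and Taylor's theorem with remainder then gives $D_{A^*}=Q$. This is also short to write, but it differentiates twice and relies on Taylor's theorem to undo both derivatives. Proposition 1 needs neither operation and quotes no theorem. Its only limiting step is the existence of the largest $\lambda$.

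## 4. Attention Scores Beyond Exponential Families

No potential appears in Proposition 1. The boundary can therefore be stated for the attention weights of an arbitrary dissimilarity.

**Corollary 1** (Two-key attention weights force a squared distance). *Let $K\subset\mathbb R^k$ be nonempty and convex, and let $D:K\times K\to[0,\infty)$ vanish on the diagonal. Fix $W\in\mathbb R^{k\times k}$ and $b:K\to\mathbb R$. If, for all $t,\mu_1,\mu_2\in K$,*

$$\operatorname{softmax}_{i\in\{1,2\}}\big(-D(t,\mu_i)\big)=\operatorname{softmax}_{i\in\{1,2\}}\big(t^\top W\mu_i+b(\mu_i)\big),$$

*then $D=Q$ on $K\times K$.*

*Proof.* Fix $\mu_2$ and equate the log-odds of the two sides. This gives (4) with $c(t)=-D(t,\mu_2)-t^\top W\mu_2-b(\mu_2)$. Apply Proposition 1. $\square$

**Remark 1 (Role of Each Hypothesis).** None of the three hypotheses accompanying (4) can simply be dropped. Take $k=1$ and $W=1$. Each of the following functions satisfies (4) but differs from $Q$.

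- On $K=\mathbb R$, the function $Q+1$ is nonnegative but does not vanish on the diagonal.
- On $K=\mathbb R$, the function $Q(t,\mu)+t-\mu$ vanishes on the diagonal but takes negative values.
- On $K=\{0,1\}$, the function $t(1-\mu)$ has both properties, but the midpoint is missing from $K$.

## 5. Related Work

The boundary theorem and its interpretation for attention are due to Rubacher (2026), following the Gaussian analysis of Kunde et al. (2025). Chedid (2026) also derives attention weights from Bayes' rule with Gaussian likelihoods. Huang et al. (2026) note the easy direction for learned Bregman heads: a quadratic potential gives a Mahalanobis score. The duality in Section 2 is classical (Amari and Nagaoka, 2000; Banerjee et al., 2005).

Equation (5) is the bilinear case of the three-point identity of Chen and Teboulle (1993), obtained here without a potential. The alternating sum that produces it is known in optimal transport as the cross-difference (see Wong and Yang, 2019). Burachik and Martínez-Legaz (2018) characterize the two-variable functions that are Bregman distances. Symmetric Bregman divergences are known to be Mahalanobis (Boissonnat et al., 2010), including on Hilbert spaces for $C^2$ generators (Tsuchida and Nielsen, 2026). Those results assume the symmetry of the divergence, which in our setting has to be proved.

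The closest idea to our argument is to recover a convex function from chains of supporting inequalities (Rockafellar, 1966); Bartz et al. (2007) study the finite-chain approximations. The same principle underlies revenue equivalence in mechanism design (Myerson, 1981). There, Heydenreich et al. (2009) characterize uniqueness by the matching of forward and backward path bounds, which is the role of our round trip, and Apt and Heering (2022) give proofs that use derivatives but no integration. Subdivision and two-sided bounds are thus established ideas. Our contribution is to observe that, for a bilinear score, they reduce to the single improvement $\lambda\mapsto(1+\lambda)/2$, and to prove the attention boundary this way.

## 6. Discussion and Limitations

**Scope.** We reprove the quadratic boundary. The multi-head approximation, in-context estimation and log-loss results of Rubacher (2026) are separate statements that we neither use nor revisit. As in that paper, the boundary concerns scores that are bilinear in mean coordinates. A head whose keys are natural parameters remains exact by (1).

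**Nature of the Simplification.** The earlier proofs are not long, so the saving lies mainly in tools and intermediate steps. Calculus remains only in relating the result to $\nabla A^*$ and $\nabla^2A^*$, which occur in the statement itself. For a regular minimal family, $A^*$ is already smooth on $\mathcal M$, so the absence of regularity assumptions adds new cases only for more general scores, such as those of Section 4.

## 7. Conclusion

A bilinear score with query and key biases obeys a law of cosines. For a nonnegative divergence on a convex set, one midpoint and one round trip in that law force the divergence to be quadratic. Applied to the Bregman divergence of an exponential family, this proves that one shared attention metric is exact precisely when the dual potential is quadratic.

## Impact Statement

This note simplifies the proof of an existing theorem and introduces no model or data. It may make the limits of reading attention scores as distances easier to teach and to verify.

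## References

Amari, S. and Nagaoka, H. *Methods of Information Geometry*. AMS and Oxford University Press, 2000.

Apt, K. R. and Heering, J. Characterization of incentive compatible single-parameter mechanisms revisited. arXiv:2212.02344, 2022.

Banerjee, A., Merugu, S., Dhillon, I. S., and Ghosh, J. Clustering with Bregman divergences. *Journal of Machine Learning Research*, 6:1705–1749, 2005.

Bartz, S., Bauschke, H. H., Borwein, J. M., Reich, S., and Wang, X. Fitzpatrick functions, cyclic monotonicity and Rockafellar's antiderivative. *Nonlinear Analysis*, 66:1198–1223, 2007.

Boissonnat, J.-D., Nielsen, F., and Nock, R. Bregman Voronoi diagrams. *Discrete & Computational Geometry*, 44:281–307, 2010.

Burachik, R. S. and Martínez-Legaz, J. E. On Bregman-type distances for convex functions and maximally monotone operators. *Set-Valued and Variational Analysis*, 26(2), 2018.

Chedid, F. B. Toward a theoretical understanding of transformer attention: Bayesian estimation and predictive sufficiency. arXiv:2611.30349, 2026.

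Chen, G. and Teboulle, M. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization*, 3:538–543, 1993.

Eguchi, S. Geometry of minimum contrast. *Hiroshima Mathematical Journal*, 22:631–647, 1992.

Heydenreich, B., Müller, R., Uetz, M., and Vohra, R. V. Characterization of revenue equivalence. *Econometrica*, 77:307–316, 2009.

Huang, H., Shen, L., Huang, Y., and Qi, L. Role-aware neural convex divergence heads for asymmetric representation learning. arXiv:2607.01762, 2026.

Kunde, V. T., et al. Transformers are provably optimal in-context estimators for wireless communications. In *AISTATS*, 2025.

Myerson, R. B. Optimal auction design. *Mathematics of Operations Research*, 6:58–73, 1981.

Rockafellar, R. T. Characterization of the subdifferentials of convex functions. *Pacific Journal of Mathematics*, 17:497–510, 1966.

Rubacher, B. Attention implements the Fisher geometry of exponential families. In *ICML*, PMLR 306, 2026.

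Tsuchida, R. and Nielsen, F. Generalising maximum mean discrepancy: kernelised functional Bregman divergences. arXiv:2604.24047, 2026.

Wong, T.-K. L. and Yang, J. Pseudo-Riemannian geometry embeds information geometry in optimal transport. arXiv:1906.00030, 2019.
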